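# The Sample Cost of Endogenous Trust: Near-Matching Bounds for Adherence-Aware Learning with a Known Human Model

Claude

*Autonomous unpublished manuscript*

## Abstract

An adviser whose recommendations change a person's hidden trust must track that trust while it learns the environment. We show that tracking can make the environment harder to learn, even when the human model is known exactly. Consider $S$ physical states, $A$ actions, effective horizon $H$, and $K$ trust levels whose filter forgets in time $\tau\le H$. Let $\lambda$ measure the human's one-step sensitivity to everything except an uncontrolled clock. For $S\ge H^2$ and $\varepsilon\le 1/S$, the minimax number of generative-model samples for expected loss $\varepsilon$ is

$$\frac{SAH^3}{\varepsilon^2}\Big(1+\min\{K,\tau\}\cdot\min\{1,\lambda^2\tau H\}\Big),$$

up to logarithms and an arbitrarily small power of $\min\{K,\tau\}$. Plug-in planning attains this rate. The extra factor disappears if trust is observed or exogenous. The lower bound needs only a human who occasionally reacts to a single bit: a sum-check protocol turns that reaction into a commitment to nearly $\min\{K,\tau\}$ bits.

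## 1 Introduction

A decision-support system proposes actions, and a person decides whether to carry them out. Anonymous (2027), our source paper, models this decision through a hidden trust state that responds to earlier interactions. It derives a Bellman operator on the physical state and the belief over trust, and learns from sampled physical transitions while averaging over the human response analytically.

Corollary 1 of that paper bounds the recommendation gap by three terms. Two concern the initial belief and the human model, and decay exponentially. The third is the error of learning the values and is left implicit. One might hope that, once the human is understood, this term could be as small as in an ordinary Markov decision process (MDP). The only unknown is then the same physical kernel.

However, an adviser who influences trust also chooses which beliefs will occur. Different beliefs make different features of the physical kernel valuable, and the adviser must learn enough to choose among them. We determine the cost of this choice. Our contributions are as follows:

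- We bound the loss of plug-in planning with a generative model and a known human model. Up to logarithms, the leading term of its sample complexity exceeds the MDP rate by at most the factor $\Pi=1+D\min\{1,\lambda^2\tau H\}$, where $D=\min\{K,\tau\}$.
- For $S\ge H^2$ and $\varepsilon\le1/H$, we show that every algorithm pays this factor, up to logarithms and $D^\delta$ for any $\delta>0$. The hard instances satisfy the source paper's filter-forgetting assumption.
- In the same range, we show that a factor of nearly $\min\{K,H\}$ is needed even for a person who never changes, if the person has one of $K$ known, state-dependent adherence profiles and the adviser does not know which.

## 2 Related Work

**Adherence-aware Recommendations.** Grand-Clément & Pauphilet (2026) study planning with partial adherence, and Chen et al. (2024) study learning with fixed adherence probabilities. Cai & Zhang (2024) treat bandits with evolving trust, and Pulick et al. (2026) treat online learning under endogenous adherence. We use the hidden-trust model of the source paper.

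**Learning with Known Auxiliary Dynamics.** At high accuracy, ordinary discounted MDPs have sample complexity $\tilde\Theta(SAH^3/\varepsilon^2)$, attained by plug-in planning (Azar et al., 2013; Agarwal et al., 2020). The closest setting to ours attaches a known reward machine to an unknown kernel (Bourel et al., 2023; Lin & Zhang, 2024). The machine state is observed there, and the regret bound of Lin & Zhang depends only logarithmically on its size. We show that hiding such a state can make the dependence of the sample complexity nearly linear. Wan et al. (2024) and Pla et al. (2026) study exogenous components. Reward-free and task-agnostic learning pay for preparing for many rewards (Jin et al., 2020; Zhang et al., 2020). Our instances use paired transition perturbations, as reward-free lower bounds do, but have one known reward that depends only on the physical state.

**Latent States and Interactive Proofs.** Standard lower bounds for partially observed learning place the unknown parameters in the hidden dynamics (Liu et al., 2022; Chen et al., 2023). Here all unknown transitions are fully observed. We borrow finite-window filter approximation (Kara & Yüksel, 2022), moment-matching priors (Cai & Low, 2011), and the sum-check protocol (Lund et al., 1992) in its tensor-code form (Meir, 2013). The idea of a verifier that retains one secret codeword symbol comes from streaming interactive proofs (Cormode et al., 2011). The new ingredients are the realization of such a verifier by weakly responsive trust, and the variance estimate that matches it.

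## 3 Preliminaries

### 3.1 Human-in-the-Loop Decision Process

The physical states $\mathcal X$, actions $\mathcal U$ and trust levels $\Theta$ are finite, with sizes $S$, $A\ge2$ and $K$. The discount is $\gamma$, and we assume throughout that $H=1/(1-\gamma)\ge10$. Initially $x_0\sim\mu$ and $\theta_0\sim b_0$ are independent.

At time $t$ the adviser sees $x_t$ and recommends $u_t^r$. It then observes a response $o_t\sim P(\cdot\mid x_t,\theta_t,u_t^r)$. The executed action $u_t$ is $u_t^r$ if $o_t=1$, and the fallback $g^b(x_t)$ otherwise. The reward is $R_t=R(x_t,u_t)\in[-1,1]$. Then, independently,

$$x_{t+1}\sim P_X(\cdot\mid x_t,u_t),\qquad \theta_{t+1}\sim P(\cdot\mid\theta_t,x_t,u_t).$$

Write $\Gamma(o,\theta'\mid\theta,x,u^r)$ for the joint law of the response and the next trust level.

The predictive belief obeys $b_{t+1}=\Phi^{c_t}(b_t)$, where $c_t=(x_t,u_t^r,o_t,u_t)$ is the context. This update does not involve $P_X$. After a response of probability zero, let it return $b_0$.

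Let $V(x,b)$ be the optimal value, and $G(x,b,u^r)$ the optimal value after recommending $u^r$. Both are suprema of linear functions of $b$ with coefficients in $[-H,H]$. They therefore extend to positively homogeneous functions of nonnegative vectors and are $H$-Lipschitz in $\ell_1$.

The source paper studies the gap $g_t=V(x_t,b_t)-G(x_t,b_t,u_t^r)$. If $J(\pi)$ is the expected return of a history-dependent policy, telescoping gives

$$\operatorname{Loss}(\pi):=\sup_{\pi'}J(\pi')-J(\pi)=\sum_{t\ge0}\gamma^t\,\mathbb E^\pi g_t. \tag{1}$$

### 3.2 Forgetting, Sensitivity and Sample Complexity

**Forgetting time.** Assumption 2 of the source paper asks for $C_f\ge1$ and $\rho<1$ such that

$$\|\Phi^{c_{1:\ell}}(b)-\Phi^{c_{1:\ell}}(b')\|_1\le C_f\rho^\ell\|b-b'\|_1. \tag{2}$$

We require (2) for physically possible context sequences whose responses have positive probability under both beliefs. The *forgetting time* is at most $\tau$ if $(1+\log C_f)/(1-\rho)\le\tau$. In that case $C_f\rho^\ell\le e^{-\ell/\tau}$ for $\ell\ge\tau$.

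**Sensitivity.** Dependence on an uncontrolled variable, such as a work shift, should not count as endogeneity. A *clock* is a function $e$ on $\mathcal X$ such that the law of $e(x')$ under $P_X(\cdot\mid x,u)$ depends only on $e(x)$. Constant functions are clocks. The *sensitivity* is at most $\lambda$ if, for some clock,

$$\|\Gamma(\cdot\mid\theta,x,u^r)-\Gamma(\cdot\mid\theta,\bar x,\bar u^r)\|_{\rm TV}\le\lambda\quad\text{for all }\theta,u^r,\bar u^r\text{ whenever }e(x)=e(\bar x).$$

Thus $\lambda=0$ describes exogenous adherence, and $\lambda=1$ imposes no restriction.

**Sample complexity.** The learner knows everything except $P_X$. A query $(x,u)$ returns an independent sample from $P_X(\cdot\mid x,u)$. Let $N^\star(\varepsilon)$ be the least budget of adaptive queries with which a learner guarantees $\mathbb E\operatorname{Loss}(\hat\pi)\le\varepsilon$ on all instances with horizon $H$ and parameters at most $S,A,K,\tau,\lambda$. For $1\le\tau\le H$, put

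$$D=\min\{K,\tau\},\qquad \Pi=1+D\min\{1,\lambda^2\tau H\}.$$

## 4 Plug-in Planning and Commitment through Trust

### 4.1 Plug-in Planning

The plug-in learner draws $n$ samples for every $(x,u)$ and forms the empirical kernel $\hat P$. It returns an optimal policy $\hat\pi$ for the adherence-aware Bellman equation with $\hat P$ in place of $P_X$. It needs no knowledge of $\tau$, $\lambda$ or the clock. We make no claim about its running time.

### 4.2 Committing to Many Bits with One Secret Symbol

In our hard instances, the adviser commits to $d$ predictions about an unknown transition and is paid for one of them, chosen at random. Neither the physical state nor the trust state is large enough to store the predictions. The following game enforces the commitment.

Fix a map $\operatorname{Enc}:\{0,1\}^k\to\{0,1\}^{8k}$ under which distinct messages differ in at least a quarter of the positions. A random linear map fails with probability at most $2^ke^{-k}<1$, by Hoeffding's inequality, so such a map exists. Put $d=k^m$ and $F=(8k)^m$.

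The adviser writes a binary word $Z$ indexed by $[8k]^m$, and a position $r=(r_1,\dots,r_m)$ is drawn uniformly and kept secret. To *open* a claimed bit at an index $j\in[k]^m$, the adviser plays rounds $i=1,\dots,m$:

1. It announces $f\in\{0,1\}^k$. The opening fails if $f_{j_i}$ differs from the current claim.
2. The coordinate $r_i$ is disclosed, and the current claim becomes $\operatorname{Enc}(f)_{r_i}$.

The opening also fails if the final claim differs from $Z_r$.

**Lemma 1 (Commitment).** *(a) For every $z\in\{0,1\}^d$ there is a word $Z$ for which each $z_j$ can be opened at $j$ without failure. (b) For every word $Z$ there is a vector $z=z(Z)$ such that, for each $j$, every strategy opening $1-z_j$ at $j$ fails with probability at least $4^{-m}/2$.*

The human only has to hold $(r,Z_r)$, which takes $O(F)$ trust levels. It even suffices to hold this pair with a small probability $p$, because a small chance of a large penalty deters cheating on small bets. Over $\tau$ steps we can arrange $p\approx\min\{1,\lambda\tau\}$, and there is time for about $H/\tau$ bets. Their total squared stake is $p^2H/\tau$, capped at one because rewards are bounded. This explains the factor $\min\{1,\lambda^2\tau H\}$.

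## 5 Theoretical Results

We state the upper bound, the lower bound, and a variant for static adherence. Appendix A describes the hard instances, and Appendix B contains all proofs.

### 5.1 Upper Bound

**Theorem 1 (Plug-in planning).** *Suppose that the human model is known, the forgetting time is at most $\tau\in[1,H]$, and the sensitivity is at most $\lambda$. With $\iota=\log(SAKHn)$ and an absolute constant $C$,*

$$\mathbb E\operatorname{Loss}(\hat\pi)\le C\iota^3\left(\sqrt{\frac{H^3\,\Pi}{n}}+\frac{H^3(S+D)}{n}\right).$$

*For $\tau=H$, no forgetting assumption is needed. If the adviser observes $\theta_t$, the bound holds with $\Pi=D=1$, without conditions on forgetting or sensitivity.*

In the leading term, trust therefore costs more than logarithms only if it is both hidden and endogenous. These are the two features that the source paper adds to adherence-aware learning.

### 5.2 Lower Bound

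**Theorem 2 (Lower bound for every learner).** *For each $\delta>0$ there is $c_\delta>0$ with the following property. If $S\ge H^2$, $A\ge2$, $K\ge1$, $1\le\tau\le H$, $0\le\lambda\le1$ and $0<\varepsilon\le1/H$, then*

$$N^\star(\varepsilon)\ge\frac{c_\delta}{D^{\delta}\log^9(H/\varepsilon)}\cdot\frac{SAH^3\,\Pi}{\varepsilon^2}.$$

A learner with a generative model can simulate interaction with the known human, so the bound also applies to learning from trajectories.

**Corollary 1 (Minimax rate).** *Under the conditions of Theorem 2, if also $\varepsilon\le1/S$, then $N^\star(\varepsilon)$ equals $SAH^3\Pi/\varepsilon^2$ up to a factor $O_\delta(D^\delta)\operatorname{polylog}(SAKH/\varepsilon)$.*

Indeed, in this range $n=\tilde O(H^3\Pi/\varepsilon^2)$ makes both terms of Theorem 1 at most $\varepsilon/2$. There are three regimes.

| Sensitivity | Order of $\Pi$ |
|---|---|
| $\lambda\le(D\tau H)^{-1/2}$ | $1$ |
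| $(D\tau H)^{-1/2}\le\lambda\le(\tau H)^{-1/2}$ | $D\lambda^2\tau H$ |
| $\lambda\ge(\tau H)^{-1/2}$ | $D$ |

For example, when $K=\tau=H$, a sensitivity of $1/H$ raises the horizon dependence from $H^3$ to $H^{4-o(1)}$.

This limits how far the source paper's Corollary 1 can be improved. In our instances the initial belief and human model are correct, so its first two error terms vanish. By (1), with fewer than $N^\star(\varepsilon)$ samples, no algorithm can keep the expected gap below $\varepsilon/H$ at all times on all instances.

### 5.3 Static Adherence with an Unknown Type

**Proposition 1 (Fixed types).** *Let $S\ge H^2$, $A\ge2$, $0<\varepsilon\le1/H$ and $\delta>0$. Consider humans whose hidden level never changes and takes at most $K$ values, with a known prior and known state-dependent acceptance probabilities. With no forgetting or sensitivity condition imposed, guaranteeing expected loss $\varepsilon$ requires at least*

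$$c_\delta\,\frac{SAH^3\min\{K,H\}^{1-\delta}}{\varepsilon^2\log^2H}$$

*samples.*

Here the adviser steers its belief by choosing what to learn about the person. If the type is disclosed, the problem is an ordinary MDP.

## 6 Conclusion

With a known human model, a large physical state space and high accuracy, the sample cost of hidden trust is $1+\min\{K,\tau\}\min\{1,\lambda^2\tau H\}$, up to logarithms and $D^\delta$. Our instances are engineered worst cases, and those for Theorem 2 use a nonconstant clock. We leave open whether that clock and the factor $D^\delta$ can be removed, and whether monotone trust dynamics lower the cost.

## A Hard Instances

### A.1 Parameters

Assume $\delta\le1/4$ without loss of generality. Fix $k$ with $(8k)^\delta\ge128$, so that $128^m\le F^\delta$. In this appendix and in B.3–B.4, constants may depend on $k$. Let $\iota_0=\log(H/\varepsilon)$. For a large constant $C_1$, set

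$$T=\Big\lfloor\frac{\tau}{C_1\iota_0^3}\Big\rfloor,\qquad p=\tfrac12\min\{1,\lambda T\},\qquad \zeta=\frac{\varepsilon}{10H^2},\qquad T_1=\lceil T\log(1/\zeta)\rceil.$$

Let $m$ be maximal subject to $3F\le\min\{K,T\}$. We use the construction only when

$$\min\{K,T\}\text{ exceeds a large constant}\qquad\text{and}\qquad Fp^2H\ge T. \tag{3}$$

Then $m$, $d$, $T$ and $H$ are large, $F\asymp\min\{K,T\}$, $T\le H/8$, and $1/p\le\sqrt H$.

### A.2 One Station

The fallback is action $0$, and an executed action $u$ is read as the bit $\mathbf 1\{u\ne0\}$. The $3F$ trust levels are pairs $(r,y)\in[8k]^m\times\{0,1,\bot\}$. A *fresh* level has uniform $r$ and $y=\bot$. The initial level is fresh.

We specify an intended response at each step, which is acceptance unless stated otherwise. The actual response is the intended one, flipped independently with probability $\zeta$.

A *station* is a set of physical states that runs the following cycle.

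1. **Writing.** For each position $r'$ in turn, one executed action sets the bit $Z_{r'}$. The physical state displays this bit for $\lceil T/F\rceil$ steps and then discards it. Number all display steps $i=0,\dots,T_w-1$. At display step $i$, a level with $y=\bot$ becomes $(r',Z_{r'})$ with probability $p/(T_w-pi)$. Each display step is thus recorded with probability exactly $p/T_w$.

2. **Routing.** Executed bits select a leaf of a complete binary tree with between $T/2$ and $T$ leaves.

3. **Waiting.** An *arm* $a$ is a pair consisting of a leaf and an action. It has an unknown parameter $v^a\in[-1,1]^d$. Executing it keeps the system at the leaf with probability $1-1/T$. Otherwise it produces a *challenge* $(j,\sigma)\in[k]^m\times\{0,1\}$, where $j$ is uniform and
$$\Pr(\sigma=1\mid j)=(1+\eta v^a_j)/2.$$
The bias $\eta$ is set in (4). At each waiting step, trust is replaced by a fresh level with probability $1/(2T_1)$.

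4. **Opening.** One executed bit states a claim, and the rounds of Section 4.2 follow. Announcing $f$ takes $k$ steps. Disclosing $r_i$ takes $8k$ slots, and the human intends to accept only in slot $r_i$. The station reads $r_i$ as the first slot with a nonzero executed action, and records a failure if there is none. Two final slots are labelled $0$ and $1$. The human intends to accept in slot $c$ exactly when $y\in\{c,\bot\}$. The station records a failure unless a nonzero action is executed in the slot labelled by the final claim. After the last slot, trust is made fresh.

Trust changes in no other way. Writing takes between $T$ and $2T$ steps, and routing and opening together take at most $T$. The opening stores only a step counter, $j$, and $O(1)$ further bits, so it uses $O(md)\le T$ states. A station therefore has at most $8T$ states and $A'\ge AT/2$ arms.

Cycle lengths are independent and identically distributed, and do not depend on the policy. Let $t_c$ be the start of cycle $c\ge0$, let $q=\mathbb E\gamma^{t_1}$, and let $W=\sum_{c\ge0}q^{c+1}$. Since $t_1\ge T$ and $\mathbb Et_1\le4T$,

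$$q\ge\tfrac12,\qquad 1\le\frac H{8T}\le W\le\frac{2H}T.$$

### A.3 Ladders of Stations

Let $\Delta\gtrsim1/\log d$ be as in Lemma 2 below. Set

$$B=\Big\lceil\frac{12\cdot4^m}{p}+\sqrt{\frac{20W}{\Delta}}\Big\rceil,\qquad s=\frac1{2B},\qquad \eta=\frac{8\varepsilon B}{H\Delta W}. \tag{4}$$

A *ladder* has a station on each rung $i\in\{-B,\dots,B\}$, paying reward $is$ at every step. It also has a *ruin* station paying $-1$. At the end of a cycle on an interior rung, a recorded failure leads to ruin. Otherwise the system moves up one rung if the initial claim equals $\sigma$, and down one rung if it does not. The two end stations and the ruin station repeat their own cycles forever and have $v^a=0$.

By (3), $B=O(H^{3/4})$. Since $H$ is large and $\varepsilon\le1/H$,

$$32BT\le H^2\le S,\qquad \eta W\le\tfrac12,\qquad \eta B\le1. \tag{5}$$

Use $\lfloor S/(32BT)\rfloor$ ladders. They have at most $S$ states and $M\ge S/(64T)$ interior stations, so $MA'\ge SA/128$. The initial station is uniform among those with $|i|\le B/2$. Each station has initial probability at most $4/M$.

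### A.4 Verification of the Assumptions

The position within the cycle is a clock, with all waiting steps counted as one position. Given this clock, $\Gamma$ depends on the state and recommendation only through the displayed bit. That bit is used with probability at most $2p/T\le\lambda$. Hence the sensitivity is at most $\lambda$.

All responses have positive probability. A context sequence containing the last step of a cycle maps all beliefs to the same belief. Any other physically possible sequence lies within one cycle. At most $8km+2$ of its responses depend on trust, and each corresponding Bayes update is $(2/\zeta)$-Lipschitz. All other updates are nonexpansive, and each waiting step contracts by $\rho=1-1/(2T_1)$. Thus (2) holds for all pairs of beliefs with

$$C_f=(2/\zeta)^{8km+2}\rho^{-3T}.$$

The forgetting time is $O(T\iota_0^3)$, which is at most $\tau$ when $C_1$ is large.

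## B Proofs

### B.1 Lemmas

*Proof of Lemma 1.* (a) View $z$ as an array $Z^{(0)}$ indexed by $[k]^m$. Obtain $Z^{(i)}$ from $Z^{(i-1)}$ by applying $\operatorname{Enc}$ along axis $i$, and write $Z=Z^{(m)}$. In round $i$, announce $Z^{(i-1)}(r_1,\dots,r_{i-1},\cdot,j_{i+1},\dots,j_m)$. By induction every check passes, and the claim after round $i$ is $Z^{(i)}(r_1,\dots,r_i,j_{i+1},\dots,j_m)$.

(b) Fix $j$. Run optimal deterministic strategies for the claims $0$ and $1$ on the same $r$. If their current claims differ and both announcements pass the check, the announcements differ. The next claims then differ with conditional probability at least $1/4$. So, with probability at least $4^{-m}$, either a check fails or the final claims differ. In both cases one of the strategies fails. The two failure probabilities therefore sum to at least $4^{-m}$. Let $z_j$ be a claim with the smaller one. ∎

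Write $\kappa(v)=\|v\|_1/d$ and $\kappa_a=\kappa(v^a)$.

**Lemma 2 (Indistinguishable arms).** *For large $d$ there are $\kappa_0\ge0$, $\Delta\gtrsim1/\log d$, and priors $\mu_0,\mu_1$ on $[-1,1]^d$ such that $\kappa\le\kappa_0$ under $\mu_0$ and $\kappa_0+2\Delta\le\kappa\le\kappa_0+4\Delta$ under $\mu_1$. For every $\eta\in(0,1]$, the laws of $\lfloor Td/\eta^2\rfloor$ samples of an arm under the two priors are within total variation $1/200$.*

*Proof.* We use Lemma 1 of Cai & Low (2011), together with Bernstein's approximation bound quoted there. For each even $L$, they give probability measures $\nu_0,\nu_1$ on $[-1,1]$ with equal moments through order $L$ and

$$4\Delta:=\int|v|\,d\nu_1-\int|v|\,d\nu_0\ge c/L,$$

where $c>0$ is absolute. Take $L=2\lceil\log d\rceil$, and first use the product priors.

Condition on which of the $n=\lfloor Td/\eta^2\rfloor$ samples are challenges and on their indices. This information has the same law under both priors. Suppose index $j$ occurs $n_j$ times. The density of its bits relative to the uniform law has Fourier coefficient $\eta^{|I|}\int v^{|I|}d\nu$ at each $I\subseteq[n_j]$, where $\nu$ is $\nu_0$ or $\nu_1$. By Parseval's identity, the two laws are within total variation $\big(\sum_{l>L}\binom{n_j}{l}\eta^{2l}\big)^{1/2}$.

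Since $\mathbb E\binom{n_j}{l}\le(n/(Td))^l/l!$, Jensen's inequality and a sum over $j$ bound the total variation by $d/\sqrt{L!}=o(1)$.

Finally, condition each product prior on $\kappa$ lying within $\Delta$ of its mean. By Chebyshev's inequality, this changes each prior by at most $1/(d\Delta^2)=o(1)$. Take $\kappa_0=\int|v|\,d\nu_0+\Delta$. ∎

**Lemma 3 (Finding special arms).** *Consider $M$ groups of $A'$ arms, each group having one uniformly chosen special arm. Parameters of special arms are drawn from $\mu_1$ and the others from $\mu_0$, with all choices independent. Suppose the laws of $n$ samples under the two priors are within total variation $\vartheta$. A learner makes at most $N$ queries and outputs nonnegative weights summing to at most one in each group. Then the expected weight of the special arm, averaged over groups, is at most*

$$\frac1{A'}+\vartheta+2\sqrt{\frac{N}{MA'n}}.$$

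*Proof.* Interpret the weights as a random guess. Fix a group and a number $N_1>0$. In the null experiment, this group has no special arm. Let $E_a$ be the event that the learner guesses $a$, or spends more than $n$ of its first $\lfloor N_1\rfloor$ queries to the group on $a$. The null probabilities of these events sum to at most $1+N_1/n$.

Couple the null experiment with the one where $a$ is special, so that the first $n$ samples of $a$ agree except with probability $\vartheta$, and all other randomness agrees. When $a$ is special, the probability of guessing it with at most $N_1$ queries to the group is then at most $\Pr_{\rm null}(E_a)+\vartheta$.

Averaged over groups, the probability of exceeding $N_1$ queries is at most $N/(MN_1)$. The average success probability is therefore at most $(1+N_1/n)/A'+\vartheta+N/(MN_1)$. Optimize over $N_1$. ∎

### B.2 Theorem 1

Here $\lesssim$ hides absolute constants. Since the loss is at most $2H$, we may assume $n\ge C_0DH\iota^3$ for a large constant $C_0$.

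For $f:\mathcal X\to\mathbb R$, let $\xi_{x,u}(f)=\sum_{x'}(\hat P-P_X)(x'\mid x,u)f(x')$, and let $\sigma_{x,u}(f)$ be the standard deviation of $f$ under $P_X(\cdot\mid x,u)$. Write $\xi_t,\sigma_t$ for these quantities at $(x_t,u_t)$. Expectations over trajectories are taken with the training data fixed.

**Step 1: Loss decomposition.** Let $\hat V$ be the plug-in optimal value and let $\epsilon_1=\max_{x,u}\|(\hat P-P_X)(\cdot\mid x,u)\|_1$. Contraction gives $\|\hat V-V\|_\infty\le H^2\epsilon_1$. Hoeffding's inequality and a union bound over sign vectors give $\mathbb E\epsilon_1^2\lesssim S\iota/n$.

Telescoping the plug-in Bellman inequality along true trajectories yields

$$\mathbb E\hat V(x_0,b_0)\ge J(\pi)+\sum_t\gamma^{t+1}\mathbb E^\pi\xi_t(\hat V(\cdot,b_{t+1})),$$

with equality for $\hat\pi$. Hence, for an optimal policy $\pi^\star$,

$$\operatorname{Loss}(\hat\pi)\le\Xi(\pi^\star)+\Xi(\hat\pi)+2H^3\epsilon_1^2,\qquad \Xi(\pi):=\sum_t\gamma^{t+1}\mathbb E^\pi|\xi_t(V(\cdot,b_{t+1}))|. \tag{6}$$

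We also need the usual bound on accumulated variance. Put $U_t=H-V(x_t,b_t)\in[0,2H]$. Under any policy, the Bellman inequality gives $\gamma\mathbb E_tU_{t+1}\ge\max\{0,U_t-2\}$. Therefore

$$\gamma^2\operatorname{Var}_t(U_{t+1})\le\gamma\mathbb E_tU_{t+1}^2-U_t^2+8H.$$

Conditioning further on the response only lowers the expected variance. Summing with weights $\gamma^t$ and applying Cauchy–Schwarz gives

$$\sum_t\gamma^{t+1}\mathbb E^\pi\sigma_t(V(\cdot,b_{t+1}))\le\sqrt{8H^3}. \tag{7}$$

**Step 2: Concentration.** Let $L=\lceil\tau\log(2n)\rceil$. Let $\mathcal B$ consist of the beliefs obtained from $b_0$ or a point mass by at most $2L$ updates. Then $\log|\mathcal B|\lesssim\tau\iota^2$. The whole simplex also has a $1/n$-net of logarithmic size $O(K\iota)$. Consequently,

$$\mathcal F=\{zV(\cdot,b)-(2-z)V(\cdot,b'):z\in[0,2],\ b,b'\in\mathcal B\}$$

has a sup-norm $O(H/n)$-net of logarithmic size $O(D\iota^2)$. By Bernstein's inequality, with probability at least $1-1/n$,

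$$|\xi_{x,u}(f)|\le a_1\sigma_{x,u}(f)+a_2\qquad\text{for all }x,u\text{ and }f\in\mathcal F, \tag{8}$$

where $a_1\asymp\iota\sqrt{D/n}$ and $a_2\asymp HD\iota^2/n$. We work on this event. Its complement contributes at most $2H/n$ to the expected loss.

Call a belief $b$ *good* if $f=V(\cdot,b)$ satisfies (8) for all $x,u$ with the smaller coefficient $a_0\asymp\sqrt{\iota/n}$ in place of $a_1$. The constants can be chosen so that each fixed belief is bad with probability at most $1/(SKn)$.

**Step 3: Comparison with an exogenous human.** Fix a deterministic policy, possibly depending on the data. Split time into blocks $I=[t_0,t_0+\ell)$, where $\ell=\lfloor\tau\rfloor$. Blocks with $t_0\ge H\log(2n)$ contribute $O(H^2/n)$ to $\Xi$ and are discarded.

For a remaining block, define a starting time $t_-$ and a starting belief as follows.

- If $t_0<L$, take $t_-=0$ and the belief $b_0$. Let $\mathcal G_t$ be the observed history through $x_t$.
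- Otherwise, take $t_-=t_0-L$ and the point mass at $\theta_{t_-}$. Include $\theta_{t_-}$ in $\mathcal G_t$ as well.

Filtering from this starting belief gives $\tilde b_t=\mathbb P(\theta_t\in\cdot\mid\mathcal G_t)\in\mathcal B$. Forgetting implies

$$\|\tilde b_t-b_t\|_1\le1/n\qquad(t_0\le t\le t_0+\ell). \tag{9}$$

When $\tau=H$, only the first case occurs and $\tilde b_t=b_t$, so forgetting is not used. Equations (7)–(9) already give

$$\Xi(\pi)\lesssim a_1H^{3/2}+Ha_2. \tag{10}$$

To improve this for small $\lambda$, choose one representative state and recommendation for each clock value. Let $\Gamma^\circ$ be $\Gamma$ evaluated at these representatives. Let $\mathbb P^\circ$ be the trajectory law under the same policy when the human switches to $\Gamma^\circ$ at time $t_-$. Up to time $t_0+\ell$, a stepwise coupling gives

$$\|\mathbb P-\mathbb P^\circ\|_{\rm TV}\le\alpha:=2\lambda L.$$

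Let $b_t^\circ=\mathbb P^\circ(\theta_t\in\cdot\mid\mathcal G_t)\in\mathcal B$. It depends only on the starting belief and the subsequent clock values and responses. Under $\mathbb P^\circ$, its conditional law given $(e(x_{t_-}),\theta_{t_-})$ depends on neither the policy nor the data. Summing over the at most $SK$ values of this pair gives

$$\mathbb P^\circ(b^\circ_{t+1}\text{ is bad})\le\chi_t,$$

where $\chi_t$ depends on the data but not on the policy, and has mean at most $1/n$.

Put $\mathbb Q=(\mathbb P+\mathbb P^\circ)/2$. Let $z_t$ and $z_t^\circ=2-z_t$ be the densities of $\mathbb P$ and $\mathbb P^\circ$ with respect to $\mathbb Q$ on $\mathcal G_t$. Define

$$w_t=V(\cdot,z_t\tilde b_t)-V(\cdot,z_t^\circ b_t^\circ)\in\mathcal F,\qquad d_t=\|z_t\tilde b_t-z^\circ_tb_t^\circ\|_1.$$

The mean $\mathbb E_{\mathbb Q}d_t$ is the $\ell_1$ distance between the two laws of $(\mathcal G_t,\theta_t)$. Hence

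$$\|w_t\|_\infty\le Hd_t\le2H,\qquad \mathbb E_{\mathbb Q}d_t\le2\alpha. \tag{11}$$

Both laws draw $x_{t+1}$ from $P_X(\cdot\mid x_t,u_t)$. Therefore $z_{t+1}$, $w_{t+1}$ and $d_{t+1}$ are determined by $(\mathcal G_t,o_t)$, before $x_{t+1}$ is drawn. By homogeneity,

$$\mathbb E_{\mathbb P}|\xi_t(V(\cdot,\tilde b_{t+1}))|\le\mathbb E_{\mathbb P^\circ}|\xi_t(V(\cdot,b^\circ_{t+1}))|+\mathbb E_{\mathbb Q}|\xi_t(w_{t+1})|,$$

$$\mathbb E_{\mathbb P^\circ}\sigma_t(V(\cdot,b^\circ_{t+1}))\le\mathbb E_{\mathbb P}\sigma_t(V(\cdot,\tilde b_{t+1}))+\mathbb E_{\mathbb Q}\sigma_t(w_{t+1}).$$

Using goodness for $b^\circ_{t+1}$ and (8) for $w_{t+1}$, we obtain

$$\mathbb E_{\mathbb P}|\xi_t(V(\cdot,\tilde b_{t+1}))|\le a_0\mathbb E_{\mathbb P}\sigma_t(V(\cdot,\tilde b_{t+1}))+2a_1\mathbb E_{\mathbb Q}\sigma_t(w_{t+1})+2a_2+2H\chi_t. \tag{12}$$

**Step 4: Variance of the endogenous part.** Let $\tilde g_t$ be the gap of $u_t^r$ at $(x_t,\tilde b_t)$, and set

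$$\nu=10H\alpha+\sum_{t\in I}\mathbb E_{\mathbb P}\tilde g_t+\frac1n.$$

We claim that

$$\sum_{t\in I}\mathbb E_{\mathbb Q}\sigma_t(w_{t+1})\lesssim\nu\sqrt{\ell\iota}. \tag{13}$$

The Bellman equation gives

$$V(x_t,\tilde b_t)=\tilde g_t+\mathbb E_{\mathbb P}[R_t+\gamma V(x_{t+1},\tilde b_{t+1})\mid\mathcal G_t].$$

Replacing $\Gamma$ by $\Gamma^\circ$ changes the two unnormalized next beliefs by at most $2\lambda$ in total $\ell_1$ norm. It therefore changes a Bellman backup by at most $2\lambda(1+\gamma H)=2\lambda H$. Thus

$$V(x_t,b_t^\circ)\ge\mathbb E_{\mathbb P^\circ}[R_t+\gamma V(x_{t+1},b^\circ_{t+1})\mid\mathcal G_t]-2\lambda H.$$

Let $Y_t=w_t(x_t)$ and $\psi_t=Y_t-\mathbb E_{\mathbb Q}[Y_{t+1}\mid\mathcal G_t]$. Multiply the last two displays by $z_t$ and $z_t^\circ$, and subtract. Since $|z_{t+1}-z^\circ_{t+1}|\le d_{t+1}$ and $(1-\gamma)|Y_{t+1}|\le d_{t+1}$,

$$\psi_t\le z_t\tilde g_t+2\lambda Hz_t^\circ+2\mathbb E_{\mathbb Q}[d_{t+1}\mid\mathcal G_t].$$

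Using $\ell\le H$ and $\lambda\ell\le\alpha$, we get $\sum_I\mathbb E_{\mathbb Q}(\psi_t)_+\le\sum_I\mathbb E_{\mathbb P}\tilde g_t+6H\alpha$. Telescoping and (11) give $|\sum_I\mathbb E_{\mathbb Q}\psi_t|\le4H\alpha$. Hence $\sum_I\mathbb E_{\mathbb Q}|\psi_t|\le2\nu$.

Define a convex function by $\varphi(0)=\varphi'(0)=0$ and $\varphi''(y)=1/(\nu+|y|)$. On $[-2H,2H]$ it is nonnegative and $\Lambda$-Lipschitz, with $\Lambda=\log(1+2H/\nu)\lesssim\iota$. Given $(\mathcal G_t,o_t)$, the variable $Y_{t+1}$ lies in $[-Hd_{t+1},Hd_{t+1}]$. Strong convexity on this interval, followed by Jensen's inequality over $o_t$, gives

$$\mathbb E_{\mathbb Q}\varphi(Y_{t+1})\ge\mathbb E_{\mathbb Q}\varphi(Y_t)-\Lambda\,\mathbb E_{\mathbb Q}|\psi_t|+\mathbb E_{\mathbb Q}\frac{\sigma_t(w_{t+1})^2}{2(\nu+Hd_{t+1})}.$$

Since $\mathbb E_{\mathbb Q}\varphi(Y_{t_0+\ell})\le\Lambda\nu$, summing over the block yields

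$$\sum_{t\in I}\mathbb E_{\mathbb Q}\frac{\sigma_t(w_{t+1})^2}{\nu+Hd_{t+1}}\le6\Lambda\nu.$$

By (11), $\sum_I\mathbb E_{\mathbb Q}(\nu+Hd_{t+1})\le2\ell\nu$. Cauchy–Schwarz proves (13).

**Step 5: Completion of the proof.** We have $\sum_I\gamma^{t_0}\le2H/\ell$ and $\gamma^{t_0}\le4\gamma^t$ for $t\in I$. Also $|\tilde g_t-g_t|\le2H/n$ by (9). Equation (1) then gives

$$\sum_I\gamma^{t_0}\nu\lesssim H^2\lambda\iota+\operatorname{Loss}(\pi)+H^2/n.$$

Summing (12), and using (7), (9) and (13),

$$\Xi(\pi)\lesssim a_0H^{3/2}+a_1\sqrt{\tau\iota}\,\big(H^2\lambda\iota+\operatorname{Loss}(\pi)\big)+Ha_2+H\sum_t\gamma^t\chi_t.$$

For large $C_0$, the full coefficient of $\operatorname{Loss}(\pi)$ is at most $1/2$. Substitute into (6), use $\operatorname{Loss}(\pi^\star)=0$, rearrange, and average over the data. This proves the theorem with $1+D\lambda^2\tau H$ in place of $\Pi$. Using (10) instead proves it with $D$. The smaller of these two factors is at most $\Pi$.

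If trust is observed, Step 1 applies with $\theta_t$ in place of $b_t$. Only the $K$ functions $V(\cdot,\theta)$ occur, and all satisfy (8) with coefficient $a_0$ with probability at least $1-1/n$. Equations (6) and (7) give the final assertion. ∎

### B.3 Theorem 2

**Step 1: The ordinary MDP term.** We include the classical argument for our loss criterion. Let the human have one level and always accept. Start uniformly in one of $S-2$ states with reward zero. Each action leaves the state with probability $1/H$, entering an absorbing state with reward $+1$ or $-1$. In each state, one uniformly chosen special action gives this sign mean $\eta_0=30\varepsilon/H$. The other actions give mean zero.

The expected discount at absorption is $\gamma/(1+\gamma)\ge1/3$. A policy divides this mass among the actions, with proportions that do not depend on which action is special. Its loss from a state is at least $H\eta_0/3$ times the proportion on nonspecial actions.

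One sample has KL divergence at most $\eta_0^2/H$. By Pinsker's inequality, Lemma 3 applies with $\vartheta=1/10$ and $n=\lfloor H/(50\eta_0^2)\rfloor\ge1$. If $N\le(S-2)An/100$, the expected special proportion is at most $4/5$, so the expected loss is at least $2\varepsilon$. Hence

$$N^\star(\varepsilon)\gtrsim SAH^3/\varepsilon^2. \tag{14}$$

If the first condition in (3) fails, then $D\lesssim\iota_0^3$. If only the second fails, then $p=\lambda T/2$ and $D\lambda^2\tau H\lesssim\iota_0^6$. In either case (14) proves the theorem.

We now assume (3) and use the instance of Appendix A. In each interior station, choose a special arm and draw the parameters as in Lemmas 2 and 3. Let $\mathcal A^\star$ be the set of special arms.

**Step 2: An idealized human.** For the analysis, remove the response noise and suspend the random trust replacements after $T_1$ waiting steps in each cycle. A waiting phase exceeds $T_1$ steps with probability at most $\zeta$. The original and idealized processes can therefore be coupled to agree through time $t$, except with probability $2\zeta(t+1)$. Every policy's return changes by at most $4H^2\zeta=0.4\varepsilon$. It suffices to prove an expected loss of $2\varepsilon$ in the idealized process.

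In that process, condition on the observed history through the initial claim of a cycle. The position $r$ is uniform and independent of the event $y\ne\bot$. This event has probability at least $p(1-1/(2T_1))^{T_1}\ge p/2$, and on it $y=Z_r$. Responses before the two final slots depend only on $r$. Suppressing a disclosure by recommending the fallback causes failure.

Call the claim *false* if it differs from $z_j$, where $z=z(Z)$ is given by Lemma 1(b). It follows that a false claim causes failure with conditional probability at least $p4^{-m}/4$.

**Step 3: The return of an arbitrary policy.** Let $\Upsilon_c$ be the change in the per-step reward at the end of cycle $c$. The initial reward has mean zero, so

$$J(\pi)=H\sum_c\mathbb E[\gamma^{t_{c+1}}\Upsilon_c].$$

Call a cycle *active* if it starts on an interior rung. Let $a_c$ be the arm that produces its challenge. Let $h_c=1$ if $z_j=\sigma$, and $h_c=-1$ otherwise.

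In an active cycle, ruin lowers the reward by at least $1/2$. A claim that is not false therefore gives $\Upsilon_c\le sh_c$. For a false claim, Step 2 and (4) bound the conditional mean of $\Upsilon_c$ by

$$s-p4^{-m}/8\le-2s\le sh_c-s.$$

Condition on the history before the challenge and on the end of waiting. This fixes $z$, $a_c$ and $t_{c+1}$, and the mean of $h_c$ is at most $\eta\kappa_{a_c}$. Thus

$$J(\pi)\le Hs\sum_c\mathbb E\Big[\gamma^{t_{c+1}}\mathbf 1\{c\text{ active}\}\big(\eta\kappa_{a_c}-\mathbf 1\{\text{false claim in }c\}\big)\Big].$$

If the first false claim occurs in cycle $c$, all later positive terms have conditional expected sum at most $\eta W\gamma^{t_{c+1}}$. By (5), the negative term for that claim outweighs them. Call a cycle *clean* if it is active and no earlier claim was false. Then

$$J(\pi)\le Hs\eta\sum_c\mathbb E\big[\gamma^{t_{c+1}}\kappa_{a_c}\mathbf 1\{c\text{ clean}\}\big]. \tag{15}$$

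Let $\mathbb E_0$ refer to the instance with every $v^a=0$, and define

$$\omega_a(\pi)=\sum_c(1+\eta)^c\,\mathbb E_0\big[\gamma^{t_{c+1}}\mathbf 1\{c\text{ clean},\,a_c=a\}\big].$$

These weights depend only on $\pi$ and known quantities. Each of the $c$ earlier challenges has likelihood ratio at most $1+\eta$ relative to this instance. By (15) and Lemma 2,

$$J(\pi)\le Hs\eta\Big(\kappa_0W+4\Delta\sum_{a\in\mathcal A^\star}\omega_a(\pi)\Big). \tag{16}$$

Under $\mathbb E_0$, the $h_c$ are independent fair signs, independent of the clock and the initial station. In a clean cycle, the rung is the initial rung plus the sum of the earlier signs. Given the clock, the probability that cycle $c$ is clean and occurs at a specified station is therefore at most $4/M$. Since $\eta W\le1/2$, the weights in any one station sum to at most

$$\frac4M\sum_cq^{c+1}(1+\eta)^c\le\frac{8W}M. \tag{17}$$

**Step 4: The return of an informed policy.** Consider the policy that always uses the special arm $a$ of its current station. It commits to $z_j=\mathbf 1\{v^a_j>0\}$ and opens as in Lemma 1(a). It never fails, and its active cycles have mean increment $s\eta\kappa_a\ge s\eta(\kappa_0+2\Delta)$.

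Its sequence of rungs is independent of the clock. Reaching an end of the ladder requires a displacement of at least $B/2$. The drift over $c$ cycles is at most $\eta c$, and the martingale part has variance at most $c$. By Kolmogorov's inequality and (5), cycle $c$ is inactive with probability at most

$$16c/B^2+4\eta c/B\le20c/B^2.$$

Now $\sum_ccq^{c+1}=W^2$, and (4) gives $20W^2/B^2\le\Delta W$. Since $\kappa_0+2\Delta\le1$,

$$\sup_\pi J(\pi)\ge Hs\eta(\kappa_0+2\Delta)(1-\Delta)W\ge Hs\eta(\kappa_0+\Delta)W. \tag{18}$$

**Step 5: Completion of the proof.** Let $n=\lfloor Td/\eta^2\rfloor$, and suppose the learner makes $N\le10^{-6}MA'n$ queries. Queries outside the interior arms carry no information. By (17), Lemma 3 applies to the weights $M\omega_a(\hat\pi)/(8W)$. With $\vartheta=1/200$ and $A'\ge200$, its bound is less than $1/64$. Therefore

$$\mathbb E\sum_{a\in\mathcal A^\star}\omega_a(\hat\pi)\le W/8.$$

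By (16) and (18), the expected loss under the prior is at least $Hs\eta\Delta W/2=2\varepsilon$. Step 2 then gives an original instance with expected loss greater than $\varepsilon$. Using $TW\asymp H$,

$$N^\star(\varepsilon)\gtrsim\frac{SA\,Td}{\eta^2}\asymp\frac{SAH^3}{\varepsilon^2}\cdot d\Delta^2\,\frac W{B^2}.$$

By (4),

$$\frac W{B^2}\gtrsim\min\{\Delta,\,16^{-m}Wp^2\}\gtrsim\Delta\,16^{-m}\min\{1,\lambda^2TH\}.$$

Finally, $d16^{-m}=F128^{-m}\ge F^{1-\delta}$, while $F\gtrsim D/\iota_0^3$, $T\gtrsim\tau/\iota_0^3$ and $\Delta\gtrsim1/\iota_0$. Hence

$$N^\star(\varepsilon)\gtrsim\frac{SAH^3}{\varepsilon^2\iota_0^9}\,D^{1-\delta}\min\{1,\lambda^2\tau H\}.$$

Together with (14), this proves the theorem. ∎

### B.4 Proposition 1

If $\min\{K,H\}$ is bounded by a constant, the one-level instance behind (14) suffices. Otherwise take $T=\lfloor H/8\rfloor$, and choose $k$ and $m$ as in A.1. The fixed type $(r,y)$ is uniform on $[8k]^m\times\{0,1\}$. Use the stations of A.2 without trust changes or response noise, with two modifications.

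First, each written bit is displayed for one step. At the display of $Z_{r'}$, the human rejects exactly when $r=r'$ and $y\ne Z_{r'}$. Executing the fallback at a display step leads to an absorbing state with reward zero.

Second, a station runs only one cycle, during which it pays zero. It then enters an absorbing state. This state pays $-1$ after a failure. Otherwise it pays $s=4^{-m}/12$ if the initial claim equals $\sigma$, and $-s$ if not.

Start uniformly in one of $M=\lfloor(S-4)/(8T)\rfloor$ stations. Draw the arm parameters as before, with $\eta=8\varepsilon/(Hs\Delta)\le1$.

Fix the initial station and the policy's internal randomness. The word written in the absence of a rejection is then fixed. Unless the policy chooses to quit, it completes the writing phase with probability $1/2$. Conditional on completion, $r$ is uniform and $y=Z_r$. By Lemma 1(b), a false claim has expected terminal reward at most $s-4^{-m}/2\le-s$, so it cannot help.

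Let $q\ge1/2$ be the expected discount over a completed cycle. The return from a station is at most

$$\tfrac12Hs\eta q\sum_a\omega_a\kappa_a.$$

Here $\omega_a$ is the expected discount on the event of completing the cycle through arm $a$, divided by $q/2$. These weights sum to at most one and do not depend on the unknown parameters. The informed policy attains $\tfrac12Hs\eta q\,\kappa_{a^\star}$, where $a^\star$ is the special arm. The loss from the station is therefore at least $Hs\eta q\Delta(1-\omega_{a^\star})$.

By Lemmas 2 and 3, with $N\le10^{-6}MA'\lfloor Td/\eta^2\rfloor$ queries the average expected special weight is at most $1/2$. The expected loss is then at least $Hs\eta\Delta/4=2\varepsilon$. Thus the required number of queries is at least a constant multiple of

$$\frac{SA\,Td}{\eta^2}\asymp\frac{SAH^3}{\varepsilon^2}\,d\,16^{-m}\Delta^2\gtrsim\frac{SAH^3\min\{K,H\}^{1-\delta}}{\varepsilon^2\log^2H}.$$

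∎
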